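# A Single-Run Value-Based Approach to Convex Constrained and Adversarial Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions for convex constrained reinforcement learning (CRL) solve many unconstrained tasks and store a mixture of the resulting policies. We show that one run of a temporal-difference learner suffices. Consider $S$ states, $A$ actions, horizon $H$ and $m$-dimensional measurements. Our method stores $O(HSA+m)$ numbers. After $\tilde O(H^5SA/\epsilon^2)$ episodes it returns a single policy whose distance to the constraint set is within $\epsilon$ of optimal. The bound is independent of $m$ and is optimal in $S$, $A$ and $\epsilon$ up to logarithms.

The method rests on a new regret bound for Markov decision processes (MDPs) with adversarial losses, bandit feedback and unknown transitions. Over $K$ episodes it has regret $\tilde O(\sqrt{H^5SAK})$, which closes the $\sqrt S$ gap left open by Jin et al. (2020a). For $d$-dimensional linear MDPs in the same setting, we give a polynomial-time method with regret $\tilde O(H^4\sqrt{dK\log A})$ and no simulator. The best previous rate we know of for a polynomial-time method is $K^{3/4}$.

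## 1 Introduction

**Table 1.** Comparison with the best earlier bounds known to us. Logarithms and powers of $H$ are omitted. The last two rows assume bandit feedback and unknown transitions.

| Problem | Earlier work | This paper |
|---|---|---|
| Convex CRL, episodes | $\min\{m,S\}SA/\epsilon^2$, model-based | $SA/\epsilon^2$, model-free |
| Constrained MDPs, regret with $O(HSA)$ memory | $K^{4/5}$ | $\sqrt K$ |
| Adversarial MDPs, regret | $S\sqrt{AK}$, model-based | $\sqrt{SAK}$, model-free |
| Adversarial linear MDPs, regret in polynomial time | $\mathrm{poly}(d)K^{3/4}$ | $\sqrt{dK}$ |

Requirements on safety, resource use and diversity can often be expressed by asking that a vector of long-term measurements lie in a convex set. Meeting such a requirement may need randomization, which a greedy value-based method does not provide. Le et al. (2019) and Miryoosefi et al. (2019) therefore call an RL solver repeatedly and mix its answers. Cai et al. (2021) use Wolfe's minimum norm point method to keep only $m+1$ answers. Each iteration of these reductions is a whole RL task. It is natural to ask whether a value-based learner can solve CRL with the samples and memory of one such task.

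Later work gives partial answers. The model-based methods of Yu et al. (2021) and Miryoosefi and Jin (2022) pay a factor $\min\{m,S\}$ in samples. For a scalar constraint, Triple-Q (Wei et al., 2022) has the memory of Q-learning but regret $K^{4/5}$. Ghosh et al. (2022) obtain regret of order $\sqrt{d^3K}$ with least-squares value iteration, where $d=SA$ in the tabular case.

The difficulty is that the Lagrange multiplier moves during learning, so the learner faces changing losses. Two questions about that problem have remained open.

- **Is the extra $\sqrt S$ necessary?** With bandit feedback and unknown transitions, the regret bounds of Jin et al. (2020a) and Luo et al. (2021) scale as $S\sqrt{AK}$, while the lower bound scales as $\sqrt{SAK}$. Tiapkin et al. (2025) removed the gap when the losses are fixed in advance and fully revealed after each episode.
- **Is $\sqrt K$ regret efficiently achievable in linear MDPs?** Liu et al. (2024) obtained $\sqrt K$ with an inefficient method and $K^{3/4}$ with an efficient one. The latter improved on the $K^{6/7}$ of Sherman et al. (2023).

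We answer both questions and derive the result on CRL. Earlier methods estimate visitation probabilities, or feature covariances, and then invert them. Our tabular method instead keeps the last observed target at each state-action pair until the next visit. The waiting time supplies the inverse probability. Because the stored values are bounded, the policy moves slowly, and a small decay of the table compensates for that movement. The linear method uses the same principle with least-squares fits over windows of several lengths.

Several ingredients are known. Running an experts algorithm at each state is due to Even-Dar et al. (2009), and the value decomposition appears in Shani et al. (2020). Waiting times estimate inverse probabilities in geometric resampling (Neu and Bartók, 2013), which draws extra samples for the purpose. Recency-based optimism goes back to Sutton (1990). Our concentration argument adapts implicit exploration (Neu, 2015). Rejection sampling against a snapshot policy was used for contextual bandits by Schneider and Zimmert (2023). The multiplier update is a standard link between approachability and no-regret learning (Abernethy et al., 2011).

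Our powers of $H$ exceed those of the best model-based bounds, and the tabular regret is a factor $H$ above the known lower bound. The results are theoretical and make no claim about neural networks.

## 2 Background

An episode starts at $s_1\sim\beta$ and lasts $H$ steps, with $A\ge2$ actions available at each. Write $x=(h,s,a)$ and $x_h=(h,s_h,a_h)$. At $x_h$ the agent observes a random measurement $c_h\in\mathbb R^m$ with $\|c_h\|\le1$ and moves to $s_{h+1}\sim P(\cdot\mid x_h)$. Norms are Euclidean unless marked otherwise. All distributions are unknown. A discounted problem fits this model after truncating the horizon and absorbing the discount into $c_h$.

A *policy* $\pi$ gives a distribution $\pi(\cdot\mid h,s)$ over actions. Let $p^\pi_h$ be the law of $x_h$ under $\pi$, and write $p[f]$ for the integral of $f$ against $p$. The long-term measurement is $J(\pi)=\mathbb E_\pi\sum_hc_h$. A *mixed policy* $\mu$ draws a policy at the start of the episode, and $J(\mu)=\mathbb E_{\pi\sim\mu}J(\pi)$.

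Given a nonempty closed convex set $\Omega\subseteq\mathbb R^m$, the CRL problem is to approach

$$D^*=\inf_\mu\ \mathrm{dist}(J(\mu),\Omega).$$

The problem is *feasible* if $D^*=0$.

In an *adversarial MDP*, an adversary chooses before episode $t$ a loss distribution on $[0,1]$ for every $x$, with mean $\ell_t(x)$. An *adaptive* adversary may use all earlier episodes, and an *oblivious* one uses none. The learner sees only the losses $l_{t,1},\dots,l_{t,H}$ along its trajectory. Given $x_h$, the observations at step $h$ are independent of the earlier steps of the episode. Define

$$L_t(\pi)=\sum_hp_h^\pi[\ell_t],\qquad \mathrm{Reg}(\pi)=\sum_{t=1}^K\Big(\sum_{h=1}^Hl_{t,h}-L_t(\pi)\Big).$$

**Example 1.** Suppose $x$ is visited independently with probability $p$ in each episode, and a table holds the last loss seen there. The loss of episode $t$ enters the table with probability $p$ and then stays for $1/p$ episodes on average. Its expected total weight is one. The table may be inaccurate at every moment, yet its sum over time is correct in expectation, apart from end effects. No estimate of $p$ is used.

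## 3 A Reduction to a Single Online Run

### 3.1 From Distance Minimization to Regret

Let $C_t$ be the total measurement of episode $t$, and let $u_t=C_1+\dots+C_t$, with $u_0=0$. Set

$$\lambda_t=\frac{u_{t-1}-\mathrm{Proj}_{t\Omega}(u_{t-1})}{\max\{H\sqrt K,\ \mathrm{dist}(u_{t-1},t\Omega)\}}.\tag{1}$$

This is a rescaled form of the gradient used by Cai et al. (2021). We update it after every episode.

**Lemma 3.1.** *For any vectors $C_t$ with $\|C_t\|\le H$ and any $y\in\mathbb R^m$,*

$$K\,\mathrm{dist}(u_K/K,\Omega)\le K\,\mathrm{dist}(y,\Omega)+\sum_{t=1}^K\langle\lambda_t,C_t-y\rangle+H\sqrt K.$$

The proof is in Appendix A.1. With losses $l_{t,h}=(1+\langle\lambda_t,c_{t,h}\rangle)/2$ and $y=J(\pi)$, the sum equals $2\,\mathrm{Reg}(\pi)$. It therefore suffices to bound the regret against an adaptive adversary.

### 3.2 From Regret to Cumulative Value Errors

Given functions $Q_1,Q_2,\dots$ with values in $[0,R]$, define

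$$\pi_t(a\mid h,s)\propto\exp\Big(-\eta\sum_{\tau<t}Q_\tau(h,s,a)\Big),\qquad V_t(h,s)=\sum_a\pi_t(a\mid h,s)Q_t(h,s,a),\tag{2}$$

with $V_t(H+1,\cdot)=0$. Put $p_{t,h}=p_h^{\pi_t}$ and

$$v_t=\mathbb E_{s\sim\beta}V_t(1,s),\qquad Y_t(x)=\ell_t(x)+\mathbb E_{s'\sim P(\cdot\mid x)}V_t(h+1,s').$$

**Lemma 3.2.** *For any bounded functions $\ell_t$, any $T$ and any policy $\pi$:*

*(a) $e^{-\eta RH}p_{t,h}\le p_{t+1,h}\le e^{\eta RH}p_{t,h}$.*

*(b) $L_t(\pi_t)-v_t=\sum_hp_{t,h}[Y_t-Q_t]$.*

*(c) $\sum_{t\le T}(v_t-L_t(\pi))\le\sum_hp^\pi_h\big[\sum_{t\le T}(Q_t-Y_t)\big]+H\big(\frac{\ln A}{\eta}+\frac{\eta R^2T}{8}\big)$.*

The proof is in Appendix A.2. By part (c), $Q_t$ needs to underestimate its target $Y_t$ only in total over time.

## 4 A Policy Efficient Value-Based Approach

### 4.1 Expected SARSA with Decay

Suppose there are $S$ states. Our learner is expected SARSA with step size one, followed by a decay of the whole table.

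> **Algorithm 1. Expected SARSA with decay**
>
> **Input:** $K$ and $\delta\in(0,1)$. Set $\iota=\ln(2HSA/\delta)$, $\rho=\sqrt{H\iota/(SAK)}$ and $\eta=\rho/H^2$.
>
> **Initialize:** $Q_1=0$.
>
> For $t=1,\dots,K$:
> 1. Run the policy $\pi_t$ of (2) for one episode.
> 2. For each $h$, form the target $Z_{t,h}=l_{t,h}+V_t(h+1,s_{t,h+1})$.
> 3. Set $Q_{t+1}(x_{t,h})=e^{-3\rho}Z_{t,h}$ at the $H$ visited entries.
> 4. Set $Q_{t+1}(x)=e^{-3\rho}Q_t(x)$ at all other entries.

The learner stores only $Q_t$ and its running sum. By induction, all values and targets at step $h$ lie in $[0,H-h+1]$.

To solve CRL, run Algorithm 1 on the losses of Section 3.1 and also count the visits $N(h,s,a)$. Return the policy $\bar\pi(a\mid h,s)\propto N(h,s,a)$, chosen arbitrarily at unvisited states.

### 4.2 Theoretical Analysis

The main step extends Example 1 to changing policies and adaptive targets.

**Lemma 4.1 (Cumulative Optimism).** *With probability at least $1-\delta/2$, every $x$ satisfies*

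$$\sum_{t=1}^K\big(Q_t(x)-Y_t(x)\big)\le H\iota/\rho.$$

The proof, in Appendix A.3, tracks the stored value divided by a regularized visiting probability. That probability falls by at most a factor $e^{-\rho}$ per episode, which the decay absorbs. The union bound ranges over table entries only. No transition row is estimated, and this is what saves the factor $\sqrt S$.

**Theorem 4.2 (Regret in Adversarial MDPs).** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max_\pi\mathrm{Reg}(\pi)\le8\sqrt{H^5SAK\iota}.$$

The proof is in Appendix A.4. From here on, $O(\cdot)$ hides absolute constants only.

**Theorem 4.3 (Convergence with a Single Policy).** *The CRL method above stores $O(HSA+m)$ numbers and makes one projection onto $\Omega$ per episode. With probability at least $1-\delta$, both $\mathrm{dist}(u_K/K,\Omega)$ and $\mathrm{dist}(J(\bar\pi),\Omega)$ are at most*

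$$D^*+O\Big(\sqrt{H^5SA\iota/K}\Big).$$

The proof is in Appendix A.5. For a feasible problem the squared distance is $\tilde O(H^5SA/K)$. This is the $1/K$ rate of Cai et al. (2021), with $K$ now counting episodes instead of solved RL tasks. Their lower bound of $m+1$ stored policies concerns mixtures of deterministic policies, so it does not apply to $\bar\pi$.

The dependence on $S$, $A$ and $K$ is optimal up to logarithms. Domingues et al. (2021) prove an $\Omega(\sqrt{H^3SAK})$ regret lower bound with fixed rewards, for families of MDPs with $H\gtrsim\log S$ and $K\ge HSA$. This applies directly to Theorem 4.2. It applies to $u_K/K$ in Theorem 4.3 on taking the reward as the measurement and $\Omega=[H,\infty)$.

The method can also minimize a cost under the constraint. Suppose each step has a cost in $[0,1]$ whose distribution depends only on $x$. Let $L^*$ be the least expected total cost among mixed policies with $J(\mu)\in\Omega$.

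**Corollary 4.4.** *Suppose $\Omega$ contains a ball of known radius $\zeta\in(0,H]$ around some $J(\mu^\circ)$, where $\mu^\circ$ need not be known. Using $O(HSA+m)$ memory, one can ensure with probability at least $1-\delta$ that*

$$\text{total cost}-KL^*=O\Big(\tfrac H\zeta\sqrt{H^5SAK\iota}\Big),\qquad K\,\mathrm{dist}(u_K/K,\Omega)=O\Big(\sqrt{H^5SAK\iota}\Big).$$

The proof is in Appendix A.6.

## 5 Linear Function Approximation

Now let the state space be arbitrary, with known features $\phi(x)\in\mathbb R^d$. We assume a *linear MDP* (Jin et al., 2020b). Specifically, at each step $h$, each of the following functions has the form $\langle\phi(x),\theta\rangle$ with $\|\theta\|\le\sqrt d$:

- every mean loss function;
- the function $x\mapsto\mathbb E_{s'\sim P(\cdot\mid x)}f(s')$, for every measurable $f$ with $|f|\le1$.

In particular, constant functions are linear.

### 5.1 Least Squares over Several Windows

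Frequently seen features should be evaluated from recent data, while rare features need a longer window. We keep one least-squares fit for each dyadic window length and use the shortest window that is informative about the queried feature.

For $K\ge2$, let $B=2^r$ be the least power of two with $B\ge\max\{2,\sqrt{dK\ln(2K)/\ln A}\}$. Set

$$R_h=3(H-h+1),\quad R=3H,\quad G=4R^2\ln(2K),\quad\gamma=\frac1{dR^2K^2},\quad\eta=\frac1{2HRB}.$$

A *round* consists of $M=Hr+1$ episodes played with the same policy. An *epoch* consists of $B$ rounds. In this section $t$ and $\tau$ index rounds, and the sum in (2) runs over all earlier rounds of all epochs.

For each step $h$ and each *level* $j\in\{0,\dots,r-1\}$, divide the epoch into consecutive *blocks* of $2^j$ rounds. A block collects one pair $(\phi_\tau,z_\tau)$ per round. When it closes, compute

$$\Lambda=\gamma I+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad\hat\theta=\Lambda^{-1}\sum_\tau\phi_\tau z_\tau.$$

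The block *covers* $x$ if $\phi(x)^\top\Lambda^{-1}\phi(x)\le1/G$. Its *estimate* at $x$ is $\langle\phi(x),\hat\theta\rangle$ clipped to $[0,R_h]$.

> **Algorithm 2. Round $t$ of an epoch whose first policy is $\pi^\circ$**
>
> 1. For $x$ at step $h$, consider the latest closed block of each level in this epoch. Define $Q_t(x)$ as the estimate from the lowest level whose block covers $x$. If there is none, let $Q_t(x)=0$.
> 2. Assign the $M$ episodes, by a uniformly random bijection, to the $Hr$ pairs $(h,j)$ and one *spare* slot. Run $\pi_t$ in each.
> 3. Keep the episode assigned to $(h,j)$ with probability
> $$\frac12\prod_{i\le h}\frac{\pi^\circ(a_i\mid i,s_i)}{\pi_t(a_i\mid i,s_i)}.$$
> If it is kept, add $\big(\phi(x_h),\,1+l_h+V_t(h+1,s_{h+1})\big)$ to the open block of $(h,j)$. Otherwise add $(0,0)$.

Each action probability changes by at most a factor $e^{\eta R}$ per round. The product in step 3 is therefore at most $e^{1/2}$, so the probability is valid. The added constant $1$ keeps the targets away from the clipping boundary and does not affect regret.

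The functions $Q_t$ and $\pi_t$ are evaluated only at visited states, from the stored pairs $(\Lambda,\hat\theta)$. The running time is thus polynomial in $d,H,A,K$. Unlike that of Algorithm 1, the memory grows with $K$.

### 5.2 Theoretical Analysis

**Theorem 5.1 (Regret in Adversarial Linear MDPs).** *Against any oblivious adversary and for every policy $\pi$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Reg}(\pi)=O\Big(H^4\sqrt{dK\ln A}\,\ln^{3/2}(2K)\Big).$$

*The bound also holds if the losses of round $t$ are chosen at its start as a function of $\pi_1,\dots,\pi_t$ and the earlier spare episodes.*

The proof is in Appendix A.7. Step 3 makes the features within an epoch identically distributed even though the policy changes. By symmetry, least squares is then almost unbiased for the average target of its block. Level $j$ introduces a delay of order $2^j$, but the probability of needing it is proportional to $2^{-j}$ at most. Every level therefore obeys the same cost bound.

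**Corollary 5.2.** *Suppose that for every $\|\lambda\|\le1$ the mean of $\langle\lambda,c_h\rangle$ is linear in $\phi$, with parameter norm at most $\sqrt d$. A polynomial-time method using $K$ episodes returns a mixed policy $\mu$ with*

$$\mathbb E\,\mathrm{dist}(J(\mu),\Omega)\le D^*+O\Big(H^4\sqrt{d\ln A/K}\,\ln^{3/2}(2K)\Big).$$

The proof is in Appendix A.8.

## 6 Conclusions

One temporal-difference run solves tabular convex CRL with the memory of an unconstrained learner and the optimal dependence on $S$, $A$ and $K$, for any number of constraints. The underlying principle is that bounded, stale value estimates can be correct in total when the policy changes slowly. It removes the extra $\sqrt S$ in adversarial MDPs and gives efficient $\sqrt K$ regret in adversarial linear MDPs. The optimal power of $H$ remains open here, as does a linear method whose memory does not grow with $K$.

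## Appendix A. Proofs of the Main Results

Besides Hoeffding's lemma and the Azuma–Hoeffding inequality, we use three published facts.

**(F1)** Exponential weights with rate $\eta$, run on $A$ actions for $T$ rounds with losses in $[0,R]$, has regret at most $\ln A/\eta+\eta R^2T/8$ on every loss sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**(F2)** A Euclidean martingale that starts at zero and has $K$ increments of norm at most $b$ ends with norm at least $z$ with probability at most $2e^{-z^2/(2Kb^2)}$ (Pinelis, 1994).

**(F3)** For a uniform permutation $\sigma$ of $\{1,\dots,n\}$ and nonnegative functions $f_1,\dots,f_n$,

$$\mathbb E\prod_if_i(\sigma(i))\le\prod_i\Big(\frac1n\sum_\tau f_i(\tau)^2\Big)^{1/2}$$

(Carlen et al., 2006).

### A.1 Proof of Lemma 3.1

Let $b=H\sqrt K$ and $g(\lambda)=\sup_{\omega\in\Omega}\langle\lambda,\omega\rangle$. Put $\Psi_0(0)=0$ and, for $t\ge1$,

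$$\Psi_t(u)=\max_{\|\lambda\|\le1}\Big\{\langle\lambda,u\rangle-tg(\lambda)-\frac b2\|\lambda\|^2\Big\}.$$

We have $\langle\lambda,u\rangle-tg(\lambda)\le\|\lambda\|\,\mathrm{dist}(u,t\Omega)$, with equality for nonnegative multiples of $u-\mathrm{Proj}_{t\Omega}(u)$. Hence the maximizer at $u_{t-1}$ is $\lambda_t$, and $\Psi_K(u_K)\ge\mathrm{dist}(u_K,K\Omega)-b/2$.

The function $\Psi_t$ is the conjugate of a $b$-strongly convex function, so it is $1/b$-smooth. Its gradient at $u_{t-1}$ is $\lambda_t$. Also $\Psi_t(u_{t-1})\le\Psi_{t-1}(u_{t-1})-g(\lambda_t)$. Therefore

$$\Psi_t(u_t)\le\Psi_{t-1}(u_{t-1})-g(\lambda_t)+\langle\lambda_t,C_t\rangle+\frac{H^2}{2b}.$$

Sum over $t$, and use $-g(\lambda_t)\le\mathrm{dist}(y,\Omega)-\langle\lambda_t,y\rangle$ and $b/2+KH^2/(2b)=H\sqrt K$. ∎

### A.2 Proof of Lemma 3.2

Every ratio $\pi_{t+1}(a\mid h,s)/\pi_t(a\mid h,s)$ lies in $[e^{-\eta R},e^{\eta R}]$. The likelihood ratio of a trajectory is a product of at most $H$ such ratios. This gives (a).

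For any policy $\pi$, telescoping gives

$$v_t-L_t(\pi)=\sum_h\mathbb E_\pi[V_t(h,s_h)-Y_t(x_h)]=\sum_hp^\pi_h[Q_t-Y_t]+\sum_h\mathbb E_\pi[V_t(h,s_h)-Q_t(x_h)].$$

For $\pi=\pi_t$ the last sum vanishes, which gives (b). For (c), sum over $t$ and apply (F1) at each pair $(h,s)$. ∎

### A.3 Proof of Lemma 4.1

Fix $x=(h,s,a)$ and abbreviate $Q_t=Q_t(x)$, $Y_t=Y_t(x)$ and $p_t=p_{t,h}(x)$. Let $I_t$ indicate a visit to $x$ in episode $t$. Define

$$\Phi_t=\frac{Q_t}{p_t+\rho},\qquad\xi_t=\frac{I_t(Z_{t,h}-Q_t)}{p_t+\rho}.$$

*A deterministic lower bound on $\sum_t\xi_t$.* Lemma 3.2(a) with $R=H$ gives $p_{t+1}+\rho\ge e^{-\rho}(p_t+\rho)$. The update is $Q_{t+1}=e^{-3\rho}\big(Q_t+I_t(Z_{t,h}-Q_t)\big)\ge0$. Thus $\Phi_{t+1}\le e^{-2\rho}(\Phi_t+\xi_t)$, and so $\xi_t\ge(1+2\rho)\Phi_{t+1}-\Phi_t$. Since $\Phi_1=0$ and $\Phi_{K+1}\ge0$,

$$\sum_{t=1}^K\xi_t\ge2\rho\sum_{t=1}^K\Phi_t.\tag{3}$$

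*A probabilistic upper bound.* Let $\mathbb E_t$ condition on everything before episode $t$, including the adversary's choice for that episode. A visit has conditional probability $p_t$. Given a visit, $Z_{t,h}$ has mean $Y_t$. Using $(Z-Q)^2\le H(Z+Q)$ for $Z,Q\in[0,H]$, we get

$$\mathbb E_t\xi_t=\frac{p_t(Y_t-Q_t)}{p_t+\rho},\qquad\mathbb E_t\xi_t^2\le\frac{H(Y_t+Q_t)}{p_t+\rho}.$$

Let $\alpha=\rho/H$, so that $|\alpha\xi_t|\le1$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ yields

$$\ln\mathbb E_te^{\alpha\xi_t}\le\alpha\,\frac{p_t(Y_t-Q_t)+\rho(Y_t+Q_t)}{p_t+\rho}=\alpha\,(Y_t-Q_t+2\rho\Phi_t).$$

Apply Markov's inequality to the resulting exponential supermartingale. With probability at least $1-e^{-\iota}$,

$$\sum_t\xi_t\le\sum_t(Y_t-Q_t)+2\rho\sum_t\Phi_t+\frac{H\iota}\rho.$$

Together with (3), this proves the claim for $x$. A union bound over the $HSA$ entries finishes the proof. ∎

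### A.4 Proof of Theorem 4.2

Let $U=\sqrt{H^5SAK\iota}$. If $K<SA$, the regret is at most $HK\le U$. Assume $K\ge SA$.

On the event of Lemma 4.1, Lemma 3.2(c) gives, for all $\pi$ simultaneously,

$$\sum_t(v_t-L_t(\pi))\le\frac{H^2\iota}\rho+\frac{H^3\ln A}\rho+\frac{\rho HK}8\le3U.\tag{4}$$

By the definition of the targets,

$$\sum_hl_{t,h}-v_t=\sum_h\big(Z_{t,h}-Q_t(x_{t,h})\big)+\sum_h\big(Q_t(x_{t,h})-V_t(h,s_{t,h})\big)+\big(V_t(1,s_{t,1})-v_t\big).$$

Over all episodes, the last two terms form $(H+1)K$ martingale differences, each with conditional range at most $H$. With probability at least $1-\delta/2$ their sum is at most $H\sqrt{HK\iota}\le U$.

For the first term, let $W_t=\sum_xQ_t(x)\in[0,H^2SA]$. Overwriting the visited entries changes $W_t$ by exactly that term. The decay then removes at most $3\rho H^2SA$. Hence

$$\sum_{t,h}\big(Z_{t,h}-Q_t(x_{t,h})\big)\le W_{K+1}+3\rho H^2SAK\le4U.$$

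Adding these two bounds to (4) gives $8U$. ∎

### A.5 Proof of Theorem 4.3

Run Algorithm 1 with confidence parameter $\delta/3$, which changes $\iota$ by a constant factor. By Theorem 4.2 and linearity in $\mu$, we have $\sum_t\langle\lambda_t,C_t-J(\mu)\rangle\le O(U)$ for all mixed policies $\mu$. Lemma 3.1 then gives the bound for $u_K/K$.

Let $\bar\mu$ be the uniform mixture of $\pi_1,\dots,\pi_K$. Put $\bar p_h=K^{-1}\sum_tp_{t,h}$ and $\hat p_h=N(h,\cdot,\cdot)/K$. Apply (F2) to the increments $C_t-J(\pi_t)$, and to the centered visit indicators at each step. Since $\|\cdot\|_1\le\sqrt{SA}\,\|\cdot\|$, with probability at least $1-2\delta/3$,

$$\|u_K/K-J(\bar\mu)\|=O\big(H\sqrt{\iota/K}\big),\qquad\Delta:=\max_h\|\hat p_h-\bar p_h\|_1=O\big(\sqrt{SA\iota/K}\big).\tag{5}$$

Write $\hat p_h(s)$ and $\bar p_h(s)$ for the state marginals. Since $\hat p_h(s,a)=\hat p_h(s)\bar\pi(a\mid h,s)$, the measure $\bar p_h(s)\bar\pi(a\mid h,s)$ is within $2\Delta$ of $\bar p_h$ in $\ell_1$.

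The state marginals of $p^{\bar\pi}_h$ and $\bar p_h$ agree at $h=1$. For $h>1$ they are the images of $p^{\bar\pi}_{h-1}$ and $\bar p_{h-1}$ under the same transition kernel. So the $\ell_1$ error grows by at most $2\Delta$ per step, and $\|p_h^{\bar\pi}-\bar p_h\|_1\le2h\Delta$.

It follows that $\|J(\bar\pi)-J(\bar\mu)\|\le H(H+1)\Delta=O(U/K)$. With (5), this proves the bound for $\bar\pi$. The memory consists of three tables and $O(1)$ vectors in $\mathbb R^m$. ∎

### A.6 Proof of Corollary 4.4

Let $\kappa=2H/\zeta$. Give Algorithm 1 the per-step loss

$$\frac{\text{cost}+\kappa(1+\langle\lambda_t,c_{t,h}\rangle)}{1+2\kappa}\in[0,1].$$

Write $E=\text{total cost}-KL^*$ and $F=K\,\mathrm{dist}(u_K/K,\Omega)$. Apply Theorem 4.2 and Lemma 3.1 with an optimal feasible mixture as comparator. They give

$$E+\kappa F\le O(\kappa U),\tag{6}$$

which bounds $E$.

Let $e=\mathrm{dist}(J(\bar\mu),\Omega)$, with $\bar\mu$ as in A.5. Giving weight $e/(e+\zeta)$ to $\mu^\circ$ and the rest to $\bar\mu$ produces a feasible mixture. Hence the expected cost of $\bar\mu$ is at least $L^*-He/\zeta$. By (5), and by Azuma–Hoeffding for the costs, $E\ge-\kappa F/2-O(\kappa U)$. Substituting into (6) gives $F=O(U)$. Each of the constantly many events used is assigned a constant fraction of $\delta$. ∎

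### A.7 Proof of Theorem 5.1

We use Lemma 3.2 with rounds in place of episodes. For $\ell_t$ we take one plus the average of the $M$ mean loss functions of round $t$.

Fix an epoch and a step $h$, and condition on the history before the epoch. Number its rounds $1,\dots,B$, and write $p_t=p_{t,h}$ and $\nu=p_1$. Lemma 3.2(a) gives

$$p_t\ge e^{-|t-\tau|/(2B)}p_\tau,\qquad p_t\le2\nu.\tag{7}$$

Define $Y_\tau^j$ like $Y_\tau$, but with the mean loss of the episode assigned to $(h,j)$ in place of the round average. Then

$$Y_\tau^j=\langle\phi,\theta^j_\tau\rangle,\qquad\|\theta^j_\tau\|\le R\sqrt d,\qquad1\le Y_\tau^j\le R_h-1.$$

Averaging $Y^j_\tau$ over the random assignment of round $\tau$ gives $Y_\tau$.

**Deferred sampling.** An episode assigned to a block affects neither the policies nor the losses until that block closes. The process therefore has the same law if we draw those episodes at closing time, using the policies and losses recorded for their rounds. When several blocks close together, we draw higher levels first.

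Represent a discarded sample by a symbol $\bot$ with $\phi(\bot)=0$. Given everything drawn before a block, its samples $(x_\tau,z_\tau)$ are independent. By step 3, each $x_\tau$ has law $\tilde\nu=\frac12\nu+\frac12\delta_\bot$, whatever the policy of its round. By the Markov property, $\mathbb E[z_\tau\mid x_\tau]=\langle\phi(x_\tau),\theta_\tau^j\rangle$.

In particular, the conditional probability that a level-$j$ block covers $x$ is a number $k_j(x)$ determined by $\nu$. Put $D=4Gd$ and $\epsilon_0=2/K$.

**Lemma A.1.** *We have $\nu[1-k_j]\le D2^{-j}$. Moreover, given everything drawn before a level-$j$ block $b$, every $x$ at step $h$ satisfies*

$$\Big|\mathbb E\big[\mathbf 1\{b\text{ covers }x\}\cdot(\text{estimate of }b\text{ at }x)\big]-k_j(x)\,2^{-j}\sum_{\tau\in b}Y^j_\tau(x)\Big|\le\epsilon_0.$$

*Proof.* Let $n=2^j$, and let $\phi_0$ be the feature of one more independent draw from $\tilde\nu$. If that draw is not covered, then $\phi_0^\top(\Lambda+\phi_0\phi_0^\top)^{-1}\phi_0>1/(G+1)$. The corresponding quadratic forms of the $n+1$ samples are exchangeable and sum to at most $d$. Markov's inequality gives

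$$\tfrac12\nu[1-k_j]\le\frac{(G+1)d}{n+1},$$

which proves the first claim.

For the second claim, generate the block as follows. Draw $y_1,\dots,y_n$ independently from $\tilde\nu$. Place $y_i$ in round $\sigma(i)$, for a uniform permutation $\sigma$. Then draw the targets independently from their conditional laws.

Condition on the $y_i$. They determine $\Lambda$, and hence whether $x$ is covered. Suppose it is, and set $w_i=\phi(x)^\top\Lambda^{-1}\phi(y_i)$. Then

$$\langle\phi(x),\hat\theta\rangle=\sum_iw_iz_{\sigma(i)},\qquad\sum_iw_i^2\le\phi(x)^\top\Lambda^{-1}\phi(x)\le1/G.$$

Let $\bar\theta$ be the block average of the $\theta_\tau^j$. The mean of $z_{\sigma(i)}$ is $\bar z_i=\langle\phi(y_i),\bar\theta\rangle$. So the unclipped estimate has mean

$$\sum_iw_i\bar z_i=\langle\phi(x),\bar\theta\rangle-\gamma\,\phi(x)^\top\Lambda^{-1}\bar\theta.$$

By Cauchy–Schwarz, the last term has absolute value at most $\sqrt{\gamma/G}\,\|\bar\theta\|\le1/K$.

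It remains to bound the effect of clipping. Let $X=\sum_iw_i(z_{\sigma(i)}-\bar z_i)$. For real $\alpha$, apply (F3) to

$$f_i(\tau)=\mathbb E\big[e^{\alpha w_i(z_\tau-\bar z_i)}\mid x_\tau=y_i\big].$$

Jensen's inequality and Hoeffding's lemma then give

$$\mathbb Ee^{\alpha X}\le\prod_i\Big(\mathbb Ee^{2\alpha w_i(z_{\sigma(i)}-\bar z_i)}\Big)^{1/2}\le e^{\alpha^2R^2/(4G)}.$$

The unclipped mean lies in $[\frac12,R_h-\frac12]$, so clipping changes the estimate by at most $(|X|-\frac12)_+$. With $\alpha=G/R^2=4\ln(2K)\ge1$,

$$\mathbb E(|X|-\tfrac12)_+\le e^{-\alpha/2}\,\mathbb Ee^{\alpha|X|}\le2e^{-\alpha/4}=1/K.$$

Averaging over the $y_i$ completes the proof. ∎

**Lemma A.2.** *In a complete epoch, for every $x$ at step $h$,*

$$\mathbb E\sum_{t=1}^B\big(Q_t(x)-Y_t(x)\big)\le Br\epsilon_0.$$

*In addition,*

$$\mathbb E\sum_{t=1}^Bp_t[Y_t-Q_t]\le12RDr+Br\epsilon_0.$$

*Proof.* Write $Q_t=\sum_jQ_t^j$, where $Q^j_t(x)$ equals $Q_t(x)$ if level $j$ is selected at $x$ and is zero otherwise. Let $q_j=k_j\prod_{i<j}(1-k_i)$, so that $\sum_jq_j\le1$.

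If $t\le2^j$, then $Q_t^j=0$. Otherwise let $b$ be the latest closed level-$j$ block, and let $\mathcal G$ contain everything drawn before $b$. The dyadic blocks are nested, so the latest block of each lower level closes no earlier than $b$. It is therefore drawn after $b$. The one of level $i$ fails to cover $x$ with conditional probability $1-k_i(x)$, whatever was drawn before it. Lemma A.1 thus gives

$$\Big|\mathbb E[Q^j_t(x)\mid\mathcal G]-q_j(x)\,2^{-j}\sum_{\tau\in b}Y_\tau^j(x)\Big|\le\epsilon_0.\tag{8}$$

Each level-$j$ block is the latest one for exactly $2^j$ rounds, except the last block of the epoch, which is never used. Sum (8) over $t$ and $j$ and take expectations. Since $\mathbb EY^j_\tau(x)=\mathbb EY_\tau(x)\ge0$ and $\sum_jq_j\le1$, the first inequality follows.

For the second inequality, let $t'$ be the last round of $b$. The measure $p_{t'}$ is $\mathcal G$-measurable. Both $t-t'$ and $t'-\tau$, for $\tau\in b$, are at most $2^j$. All integrands are nonnegative. We may therefore use (7) to replace $p_t$ by $p_{t'}$, apply (8), and use (7) again to replace $p_{t'}$ by $p_\tau$. This gives

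$$\mathbb E\,p_t[Q_t^j]\ge\Big(1-\frac{2^j}B\Big)2^{-j}\sum_{\tau\in b}a_{\tau j}-\epsilon_0,\qquad a_{\tau j}:=\mathbb E\,p_\tau[q_jY_\tau].$$

Here $Y^j_\tau$ was replaced by $Y_\tau$ because $p_\tau$ and $q_j$ are fixed before the assignment of round $\tau$.

By (7), $a_{\tau j}\le2R\,\nu[q_j]$. Also $2^j\nu[q_j]\le2D$. This is trivial for $j=0$, and for $j\ge1$ it follows from $q_j\le1-k_{j-1}$ and Lemma A.1. Now sum over $t$. The unused last block and the factor $1-2^j/B$ each cost at most $2^j\cdot2R\,\nu[q_j]\le4RD$. Hence

$$\sum_t\mathbb E\,p_t[Q^j_t]\ge\sum_{\tau=1}^Ba_{\tau j}-8RD-B\epsilon_0.$$

Finally, $1-\sum_jq_j\le1-k_{r-1}$, so

$$\sum_\tau\Big(\mathbb E\,p_\tau[Y_\tau]-\sum_ja_{\tau j}\Big)\le2RB\,\nu[1-k_{r-1}]\le4RD.$$

Summing the previous bound over the $r$ levels and adding this one proves the lemma. ∎

We now prove the theorem. If $K\le d$ or $dK\ln(2K)<4\ln A$, it follows from $\mathrm{Reg}(\pi)\le HK$. Otherwise $r=O(\ln(2K))$, and $B$ is within a factor two of $\sqrt{dK\ln(2K)/\ln A}$.

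Let $T\le K/M$ be the number of rounds in complete epochs. The remaining episodes contribute at most $HMB$. Round $t$ contributes $M\,\mathbb E[L_t(\pi_t)-L_t(\pi)]$. Add parts (b) and (c) of Lemma 3.2, and apply Lemma A.2 to each step and each complete epoch:

$$\mathbb E\,\mathrm{Reg}(\pi)\le HMB+MH\Big(\frac TB\big(12RDr+2Br\epsilon_0\big)+\frac{\ln A}\eta+\frac{\eta R^2T}8\Big).$$

With the parameters of Section 5.1, the right side is

$$O\Big(H^4r\Big(\frac{dK\ln(2K)}B+B\ln A\Big)\Big).$$

The choice of $B$ gives the stated bound. ∎

### A.8 Proof of Corollary 5.2

If $K<M$, any policy satisfies the bound. Otherwise run Algorithm 2 for $T=\lfloor K/M\rfloor$ rounds. Let $C_t$ be the total measurement of the spare episode of round $t$. Define $\lambda_t$ by (1) with $T$ in place of $K$, and use the loss $(1+\langle\lambda_t,c_h\rangle)/2$ throughout round $t$.

These losses satisfy the hypothesis of Theorem 5.1. So for every mixed policy $\mu'$,

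$$\frac M2\,\mathbb E\sum_{t=1}^T\langle\lambda_t,C_t-J(\mu')\rangle\le O\Big(H^4\sqrt{dK\ln A}\,\ln^{3/2}(2K)\Big).$$

Return the uniform mixture $\mu$ of $\pi_1,\dots,\pi_T$. The martingale increments $C_t-J(\pi_t)$ are orthogonal, so $\mathbb E\|u_T/T-J(\mu)\|\le H/\sqrt T$. Apply Lemma 3.1 with $y=J(\mu')$, take expectations, and take the infimum over $\mu'$. Since $MT\ge K/2$, the two terms $H/\sqrt T$ are absorbed in the stated bound. ∎
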